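# Vaccine efficacy for post-infection outcomes under site-specific misclassification without homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccine efficacy against a post-infection outcome is defined within a principal stratum that is never observed. Trangucci, Chen and Zelner identified it without monotonicity in multi-center trials. They assumed that a baseline covariate is independent of study site within principal strata, that outcome risks do not vary by site, and that misclassification rates are the same everywhere. We show that none of these three conditions is needed. It suffices that the interaction of site and covariate in the distribution of principal strata has low rank, and that the errors do not depend on the covariate. For almost every such distribution, the joint law of the potential outcomes and a separate error matrix for every site and arm are globally identified. This holds for any number of arms and outcome categories, with numbers of sites and covariate levels that are linear in the rank. The proof treats each site as an uncalibrated camera and solves a projective reconstruction problem. For binary infection in two arms at rank one, four sites and eight covariate levels give an explicit formula, and infection data from three sites do not suffice.

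*Keywords:* principal stratification, identifiability, differential measurement error, multi-center trials, projective reconstruction

## 1 Introduction

A vaccine can prevent severe illness by preventing infection or by making infection milder. Principal stratification separates the two effects by comparing outcomes among participants who would be infected under either assignment (Frangakis & Rubin 2002, Hudgens & Halloran 2006). Randomization does not identify this comparison, and imperfect diagnostic tests make the problem harder.

Trangucci, Chen & Zelner (2022), henceforth TCZ, showed that a multi-center trial with a baseline covariate can identify it without monotonicity. Their proof applies the uniqueness theorem of Kruskal (1977) and rests on three conditions:

1. *Covariate homogeneity:* the covariate is independent of site given the principal stratum.
2. *Causal homogeneity:* post-infection outcomes are independent of site given stratum and covariate.
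3. *Nondifferential errors:* each measurement depends only on the variable that it measures.

Each condition is doubtful in a large trial. If the covariate measures susceptibility and the site measures exposure, the stratum is a common effect of the two, and conditioning on it generally makes them dependent. Sites also recruit different populations, provide different care and use different laboratories.

TCZ fit a larger model that relaxes the first condition. It performs well in their simulations, but their theorem does not cover it. They name errors that depend on site, arm or symptoms, and categorical intermediate outcomes, as directions for further work.

We prove one theorem that resolves these identification questions for almost every parameter value. We replace the homogeneity conditions with a bound $\rho$ on the rank of the site-by-covariate interaction. The case $\rho=1$ is an ordinary multinomial logistic regression of the stratum on main effects of site and covariate, and it already contains the model of TCZ. As $\rho$ grows, the models exhaust all distributions. Every site may have its own covariate distribution, and every arm at every site may have its own unknown error rates. No gold standard or repeated test is used.

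Multiple trials were used to identify principal effects by Jiang et al. (2016), under causal homogeneity and only locally when monotonicity fails. Wu & Mao (2025) and Shahn & Madigan (2025) identify joint laws of potential outcomes from invariant transition probabilities, and Koch & Imai (2026) do so from support restrictions. Codi et al. (2026) study post-infection effects under exclusion restrictions or partial principal ignorability. To our knowledge, none of this work allows unknown error rates that vary by site. Classical results on estimating error rates also hold them fixed across populations (Hui & Walter 1980, Hausman et al. 1998). We use generic identifiability in the spirit of Allman et al. (2009).

Our method draws on multi-view geometry. Hartley & Schaffalitzky (2009) and Ito et al. (2017) prove that sufficiently many correspondences determine generic cameras in any dimension. The cameras that arise here are not generic, and we need an explicit number of points, so we prove our own reconstruction result. Its passage from local to global uniqueness follows ideas from graph rigidity (Connelly 2005, Tanigawa 2015).

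## 2 Vaccine efficacy in heterogeneous multi-center trials

### 2.1 Notation and assumptions

Each participant has an assignment $Z\in\{z_1,\dots,z_{N_z}\}$, a site $R\in\{1,\dots,N_r\}$ and a baseline covariate $A\in\{1,\dots,N_a\}$. All statements may be read conditionally on further covariates.

Let $S(z_j)\in\{0,\dots,N_s-1\}$ be the latent state under arm $j$, where $N_z,N_s\ge2$. For infection status, $N_s=2$. The principal stratum is $U=(S(z_1),\dots,S(z_{N_z}))$, and no stratum is excluded. Write
$$\pi_u(k,r)=P(U=u\mid A=k,R=r).$$
We observe $(\tilde S,Z,A,R)$, where $\tilde S$ is a finite-valued reading of $S=S(Z)$.

**Assumption 2.1 (SUTVA and randomization).** Potential outcomes depend only on the participant's own assignment and are jointly independent of $Z$ given $(A,R)$. Every value of $(Z,A,R)$ has positive probability.

**Assumption 2.2 (Site- and arm-specific misclassification).** The reading $\tilde S$ is independent of $(A,U)$ given $(S,Z,R)$. Each matrix
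$$G_{jr}=\big[P(\tilde S=t\mid S=s,Z=z_j,R=r)\big]_{t,s}$$
has full column rank. For each $j$, the matrix $G_{j1}$ belongs to a known set in which no two members differ by a nontrivial column permutation.

The last requirement only names the latent states. For a binary test, it holds if sensitivity and specificity sum to more than one at site 1. One of the readings may be "not tested", so missingness that depends on the latent state is allowed.

When $S$ is infection status, let $Y(z_j)$ be a binary post-infection outcome, coded as zero when $S(z_j)=0$. Let $\tilde Y$ be the report of $Y=Y(Z)$. For $u_j=u_l=1$, the target is
$$\mathrm{VE}^u_{I,jl}=1-\frac{E[Y(z_j)\mid U=u]}{E[Y(z_l)\mid U=u]}.$$

### 2.2 Incorporating heterogeneity between study sites

Fix $\rho\ge1$ and put $K=\rho N_s^{N_z}$. Index the coordinates of $\mathbb R^K$ by pairs $(u,i)$, where $u$ is a stratum and $1\le i\le\rho$.

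**Assumption 2.3 (Interaction rank at most $\rho$).** There are nonnegative vectors $a_k,\theta_r\in\mathbb R^K$ with $a_k^T\theta_r>0$ such that
$$\pi_u(k,r)=\frac{\sum_{i=1}^{\rho}a_{k,(u,i)}\,\theta_{r,(u,i)}}{a_k^T\theta_r}.\tag{1}$$

Covariate homogeneity implies (1) with $\rho=1$, by taking $a_{k,u}=P(A=k\mid U=u)$ and $\theta_{r,u}=P(U=u\mid R=r)$. If homogeneity holds only after also conditioning on an unmeasured frailty with $\rho$ levels, (1) holds with that $\rho$.

Unlike homogeneity, (1) is preserved under any recruitment rule that depends on $(A,R)$. It imposes no restriction at all when $\rho\ge\min(N_a,N_r)$.

### 2.3 Identifiability of the heterogeneous model

A vector is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Lebesgue-almost every vector is generic. A quantity is *identified* at a parameter if it has the same value at every parameter of the model that gives the same observed distribution. The competing parameter need not be generic or close to the true one.

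**Theorem 2.4.** *Suppose that Assumptions 2.1–2.3 hold, that $(a,\theta)$ is generic, and that*
$$N_r\ge\rho\,(N_s^{N_z-1}+2),\qquad N_a\ge2\rho\,N_s^{N_z}.\tag{2}$$
*Then all $\pi_u(k,r)$ and all $G_{jr}$ are identified, whatever the error matrices and the distribution of $(Z,A,R)$. Moreover, no model of smaller rank gives the same observed distribution.*

The rank can therefore be recovered as the smallest one that fits. Both counts in (2) have the optimal order in $\rho$, since Assumption 2.3 is vacuous if either count is at most $\rho$.

The proof is in Appendix C. Up to an unknown factor $a_k^T\theta_r$, the observed probabilities in cell $(k,r)$ are a site-specific linear image of $a_k$. Covariate levels are thus points in projective space, and sites are cameras that view them. Under covariate homogeneity the factor equals the observed $P(A=k\mid R=r)$, which is why Kruskal's theorem applies there.

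We first show that the images determine the unknown factors. We then show that the arm-specific subspaces seen by the sites determine projections of $\mathbb R^K$ onto each latent state under each arm. Products of these projections across arms give the cross-world probabilities.

Because the theorem allows categorical states, infection and illness can be treated as one variable.

**Corollary 2.5 (No causal homogeneity).** *Let the latent state take the three values uninfected, infected without illness, and infected with illness. Let the reading be the pair of test result and illness report. Under the conditions of Theorem 2.4 with $N_s=3$, the joint law of all potential infection and illness outcomes given $(A,R)$ is identified. So are all error rates and every post-infection vaccine efficacy, both overall and within each site and covariate level.*

Here vaccine efficacy may differ between sites. The test may be more sensitive in ill participants, the two errors may be correlated, and both may vary by site and arm. The sensitivity of the illness report, which TCZ could only bound, is identified as well.

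Exact causal homogeneity is a nongeneric case of Corollary 2.5. The next theorem covers it with a smaller design. It imposes no genericity on outcome risks, so it includes the null hypothesis $\mathrm{VE}_I=0$.

**Theorem 2.6 (Site-specific reporting errors).** *Let $S$ be infection status, and suppose that Assumptions 2.1–2.3 and (2) hold. Suppose also that*
$$P(Y(z_j)=1\mid U=u,A=k,R=r)=\beta^u_{jk}\qquad(u_j=1),$$
$$P(\tilde Y=1\mid Y,U,A,Z=z_j,R=r)=\gamma_{jr}+\delta_{jr}Y,$$
*where all $\delta_{jr}\ne0$ and $\delta_{j1}$ is the same in every arm. For every $\beta$ with positive entries and almost every $(a,\theta)$, all $\gamma_{jr}$ are identified and $\beta$ is identified up to one common factor. Hence every $\mathrm{VE}^u_{I,jl}$ is identified, also conditionally on $A$ or $R$.*

### 2.4 Models and sensitivity analyses

For sensitivity analysis, TCZ add a site-by-covariate term to their covariate model:
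$$P(A=k\mid U=u,R=r)\propto\exp(\nu^u_k+\epsilon^r_k).\tag{3}$$
They place a shrinkage prior on $\epsilon$. By Bayes' rule, for positive distributions, (3) is exactly Assumption 2.3 with $\rho=1$ and unrestricted $P(A\mid R)$. The symmetry of (1) in $A$ and $R$ lets us trade covariate levels for sites.

**Corollary 2.7.**

*(a) If the errors depend on arm and covariate instead of arm and site, Theorem 2.4 holds with the roles of $A$ and $R$ exchanged.*

*(b) Let $N_s=2$ and $\rho=1$, and restrict the test's error rates to depend only on the arm. If $(a,\theta)$ is generic, $N_a\ge2^{N_z-1}+1$ and $N_r\ge2^{N_z+1}$, then $\pi$ and those error rates are identified. If causal homogeneity also holds, and illness reports satisfy the model of Theorem 2.6 with constant $\gamma$ and $\delta$, every $\mathrm{VE}^u_{I,jl}$ is identified.*

The departure from homogeneity in (3) is therefore determined by the likelihood, without help from the prior.

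## 3 Design and analysis of heterogeneous trials

### 3.1 Two-arm trial

Let $N_z=N_s=2$ and $\rho=1$, with a binary test. In this case genericity can be replaced by conditions on observable quantities, and the solution is explicit. Put
$$q_j(k,r)=P(\tilde S=1\mid Z=z_j,A=k,R=r),\qquad \mathbf q_{kr}=(1,q_1(k,r),q_2(k,r))^T.$$
Write $\times$ for the cross product and $\circ$ for the entrywise product.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 and the following condition hold.*

*(i) For each $r\ge2$, the $3\times3$ matrices $F$ with $\mathbf q_{k1}^TF\mathbf q_{kr}=0$ for all $k$ are the multiples of one matrix $F_r$, and $F_r\mathbf q_{kr}\neq0$ for all $k$.*

*Then $F_r$ has rank two. If $e_r$ spans its left null space, the equations*
$$d_{k1}=1,\qquad d_{kr}\,F_r\mathbf q_{kr}=e_r\times\mathbf q_{k1}\quad(r\ge2)$$
*determine vectors $d_r\in\mathbb R^{N_a}$. Let $W_{jr}=\operatorname{span}\{d_r,\ d_r\circ q_j(\cdot,r)\}$ and $W=\sum_{j,r}W_{jr}$. Suppose further that:*

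*(ii) The space $W$ has dimension four, and for each $j$ the linear maps $W\to W$ that preserve every $W_{jr}$ form a space of dimension two.*

*Then the space for arm $j$ contains exactly two idempotents of rank two, $E_{j0}$ and $E_{j1}$. With their labels fixed by Assumption 2.2,*
$$\pi_u(k,r)=\frac{(E_{1u_1}E_{2u_2}\,d_r)_k}{d_{kr}}.\tag{4}$$
*Conditions (i) and (ii) hold at generic $(a,\theta)$ when $N_a\ge8$ and $N_r\ge4$.*

The first step applies the eight-point algorithm of Longuet-Higgins (1981) and the depth formula of Sturm & Triggs (1996) to test-positive rates. The second step is an instance of Schubert's problem: four general lines in projective three-space have two common transversals. Here the four lines come from the sites, and the two transversals represent the infected and the uninfected.

Four sites is the exact minimum for the infection data.

**Proposition 3.2.** *Let $N_r=3$ and $N_a\ge2$, and let $(a,\theta)$ be generic. Suppose that all sensitivities and specificities lie in $(0,1)$, with labels fixed by their sum exceeding one. Then the distribution of $(\tilde S,Z,A,R)$ does not identify the true attack rates, and hence does not identify $\pi$.*

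### 3.2 Three-arm trial and comparison of designs

The table gives sufficient numbers of (sites, covariate levels) at rank one.

| Result | Covariate homogeneity | Causal homogeneity | Errors | Two arms | Three arms |
|---|---|---|---|---|---|
| TCZ | assumed | assumed | constant | (4, 3) | (8, 7) |
| Corollary 2.7(b) | not assumed | assumed | test errors vary by arm | (8, 3) | (16, 5) |
| Theorem 2.6 | not assumed | assumed | vary by site and arm | (4, 8) | (6, 16) |
| Corollary 2.5 | not assumed | not assumed | dependent, vary by site and arm | (5, 18) | (11, 54) |

With three or more arms, Theorem 2.6 uses fewer sites than the theorem of TCZ, at the price of more covariate levels. Their simulations use the designs (8, 3) and (16, 7). Both satisfy Corollary 2.7(b), which supplies an identification result for the model they fitted.

## 4 Discussion

The identifying information in a multi-center trial does not depend on conditional independence between site and covariate. It lies in how the arm-specific rates move together across the two. This information is strong enough to recover the principal strata while also calibrating the test separately in every arm at every site. It also persists under low-rank interactions, so it is not peculiar to a main-effects logistic model.

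### 4.1 Limitations and extensions

Assumption 2.3 restricts the observed distribution, but it remains a cross-world assumption that data cannot confirm. Our results concern identification, and we make no claim about finite-sample precision.

Some exceptional set is unavoidable. Take two arms with placebo first, let $\rho=1$, and suppose that the harmed stratum $(0,1)$ is empty. Replace $\theta_{r,11}$ by $\theta_{r,11}-\varepsilon\theta_{r,10}$ and $a_{k,10}$ by $a_{k,10}+\varepsilon a_{k,11}$. Placebo attack rates do not change, and vaccine attack rates change by a site-specific factor that the sensitivities can absorb. Exactly monotone populations are therefore exceptional, as they are for the rank condition of TCZ, and we expect imprecise estimates near them.

We do not claim that the constants in (2) are optimal, apart from the four sites of Section 3.1. Errors that depend on site and covariate simultaneously would need further structure.

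## Appendix A: Notation and definitions

Put $h=K/N_s$ and $N_0=h+2\rho-2$. Then $h\ge2$, and (2) reads $N_r\ge h+2\rho$ and $N_a\ge2K$.

Let $P_{js}$ be the diagonal projection onto the coordinates $(u,i)$ with $u_j=s$. It has rank $h$. With $D_{kr}=a_k^T\theta_r$, we have
$$p_{js}(k,r):=P(S(z_j)=s\mid A=k,R=r)=\frac{a_k^TP_{js}\theta_r}{D_{kr}},\qquad \pi_u(k,r)=\frac{a_k^T\big(\prod_jP_{ju_j}\big)\theta_r}{D_{kr}}.$$
Let $p_j(k,r)=(p_{js}(k,r))_s$. By Assumptions 2.1 and 2.2, the distribution of the reading in cell $(j,k,r)$ is $G_{jr}\,p_j(k,r)$.

Let $C(\theta)$ be the $N_zN_s\times K$ matrix with rows $(P_{js}\theta)^T$. Its column $(u,i)$ is $\theta_{(u,i)}t_u$, where $t_u$ stacks the standard basis vectors of $\mathbb R^{N_s}$ indexed by $u_1,\dots,u_{N_z}$. Any three or fewer distinct vectors $t_u$ are linearly independent, because they have the same nonzero coordinate sum and no three vertices of a cube are collinear.

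We repeatedly use one fact about matrices of rational functions over $\mathbb Q$: such a matrix attains its maximal rank at every generic point.

## Appendix B: Rank properties

The first lemma says that points whose images are collinear at every site are themselves collinear.

**Lemma B.1.** *Let $N\ge N_0$, and let $x,y,\theta_1,\dots,\theta_N\in\mathbb R^K$ be jointly generic. Suppose that*
$$C(\theta_r)(z-\alpha_rx-\alpha'_ry)=0\qquad(r=1,\dots,N).$$
*Then $(\alpha_r,\alpha'_r)$ does not depend on $r$, and $z=\alpha_1x+\alpha_1'y$.*

*Proof.* The claim is that this linear system in $(z,\alpha,\alpha')$ has only its two-dimensional space of obvious solutions. It suffices to verify this for one choice of the $\theta_r$, with all $2\times2$ minors of $[x\ y]$ nonzero. We may take $N=N_0$, since a vector $\theta_r$ can be repeated.

Write a stratum as $(s,w)$, where $s$ is the state under arm 1. Fix $w'\ne0$, and let $u=(0,0)$ and $u'=(0,w')$. Define $h$ sets of coordinates by
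$$I_{w,i}=\{(u,1),(u',1)\}\cup\{((s,w),i):0\le s<N_s,\ (s,w)\notin\{u,u'\}\}.$$
Fix coordinates $c_1,c_2$ from two distinct strata other than $u,u'$. For each of the $2\rho-2$ coordinates $c=(u,i)$ or $(u',i)$ with $i\ge2$, define $I_c=\{c,c_1,c_2\}$. These $N_0$ sets cover all coordinates. Take the $\theta_r$ to be their indicator vectors.

Within each set the vectors $t_v$ are independent. For $I_c$ this was noted in Appendix A. For $I_{w,i}$, take a vanishing linear combination and delete the block for arm 1. The remaining vectors correspond to $0$, $w'$ and $w$, and the distinct ones among them are independent. So the coefficient of $u$ vanishes unless $w=0$, and that of $u'$ vanishes unless $w=w'$. The strata that remain are the $(s,w)$ with distinct $s$, and the first block forces their coefficients to vanish.

The $r$th equation therefore says that $z=\alpha_rx+\alpha_r'y$ on the $r$th set. Any two coordinates determine the pair $(\alpha_r,\alpha'_r)$. All the sets $I_{w,i}$ share two coordinates, so they have the same pair. Their union contains $c_1$ and $c_2$, so every $I_c$ has that pair too. ∎

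**Lemma B.2 (Infinitesimal rigidity).** *Let $a_1,\dots,a_{2K-1},\theta_1,\dots,\theta_N$ be jointly generic, with $N\ge N_0$. Let $C_r=Q_rC(\theta_r)$ with $Q_r$ invertible. Every solution $(\dot C,\dot a,\lambda)$ of*
$$\dot C_ra_k+C_r\dot a_k=\lambda_{kr}C_ra_k\qquad\text{for all }k,r\tag{5}$$
*has the form*
$$\dot a_k=Ha_k+\nu_ka_k,\qquad \dot C_r=\mu_rC_r-C_rH,\qquad\lambda_{kr}=\nu_k+\mu_r\tag{6}$$
*for some matrix $H$ and scalars $\nu_k,\mu_r$.*

*Proof.* Multiplying by $Q_r^{-1}$, we may assume $Q_r=I$. Whenever the $a_k$ span $\mathbb R^K$, the map from $(H,\nu,\mu)$ to (6) has a one-dimensional kernel. The solutions of the form (6) thus have the same dimension at all spanning configurations. It suffices to find one such configuration at which there are no other solutions.

Keep $a_1,\dots,a_K$ and $\theta$ generic, and put $a_{K+i}=a_i+a_{i+1}$ for $i<K$. Given a solution of (5), subtract one of the form (6) so that $\dot a_i=0$ for $i\le K$. Then $\dot C_ra_i=\lambda_{ir}C_ra_i$ for these $i$. For $k=K+i$, equation (5) becomes
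$$C_r\big(\dot a_k-(\lambda_{kr}-\lambda_{ir})a_i-(\lambda_{kr}-\lambda_{i+1,r})a_{i+1}\big)=0.$$
By Lemma B.1, both differences are independent of $r$. These differences connect all $2K-1$ indices, so $\lambda_{kr}=\nu_k+\mu_r$ for some $\nu,\mu$.

Subtract another solution of the form (6) so that $\lambda=0$ and still $\dot a_i=0$ for $i\le K$. Then $\dot C_r=0$. Hence $C_r\dot a_k=0$ for all $r$, and Lemma B.1 gives $\dot a_k=0$. ∎

**Lemma B.3.** *Let $\theta_1,\dots,\theta_N$ be jointly generic, with $N\ge h+2$, and fix an arm $j$.*

*(a) Suppose that a linear map from the range of $P_{js}$ to the range of $P_{js'}$ sends each $P_{js}\theta_r$ to a multiple of $P_{js'}\theta_r$. Then it is scalar if $s=s'$ and zero if $s\ne s'$.*

*(b) A matrix that preserves every space $L_{jr}=\operatorname{span}_s\{P_{js}\theta_r\}$ is a linear combination of the $P_{js}$.*

*Proof.* Put $x_r=P_{js}\theta_r$ and $y_r=P_{js'}\theta_r$. Choose bases of the two ranges from multiples of $x_1,\dots,x_h$ and $y_1,\dots,y_h$, scaled so that $x_{h+1}$ and $y_{h+1}$ have all coordinates equal to one. The first $h$ conditions make the matrix of the map diagonal, and the next makes it scalar. If $s\ne s'$, genericity and $h\ge2$ imply that the coordinate vectors of $x_{h+2}$ and $y_{h+2}$ are not proportional. The scalar is then zero.

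For (b), apply (a) to each block $P_{js'}TP_{js}$ of the matrix $T$. ∎

## Appendix C: Main results

Primes denote a competing parameter with the same observed distribution. For generic $(a,\theta)$ and $N_a\ge K$, the vectors $p_j(k,r)$ span $\mathbb R^{N_s}$ as $k$ varies. The equality $G_{jr}p_j(k,r)=G'_{jr}p'_j(k,r)$ and full column rank therefore give invertible matrices $\Gamma_{jr}$ with
$$G_{jr}=G'_{jr}\Gamma_{jr},\qquad p'_j(k,r)=\Gamma_{jr}\,p_j(k,r).\tag{7}$$
The columns of $\Gamma_{jr}$ sum to one, because those of $G_{jr}$ and $G'_{jr}$ do.

**Proposition C.1 (Reconstruction).** *Let $(a,\theta)$ be generic, $N_a\ge2K$ and $N_r\ge N_0+1$. For any competitor satisfying (7), there are, for each $j$, complementary projections $P'_{js}$ of rank $h$ such that*
$$P'_{js}\theta_r=\sum_{s'}\Gamma_{jr}(s,s')P_{js'}\theta_r,\qquad \pi'_u(k,r)=\frac{a_k^T\big(\prod_jP'_{ju_j}\big)\theta_r}{D_{kr}}.\tag{8}$$

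*Proof.* Steps 1–3 show that the matrix $\Lambda_{kr}=D'_{kr}/D_{kr}$ has rank one.

*Step 1: reduction to a generic competitor.* Choose $N_s\times N_s$ matrices $Q_{jr}$ with unit column sums, so that their free entries together with $(a,\theta)$ form a generic vector $\xi$. Define the rational map
$$\Phi(\xi)=\big(Q_{jr}\,p_j(k,r)\big)_{j,k,r}.$$
Let $\xi'$ consist of $(a',\theta')$ and the free entries of $Q'_{jr}=Q_{jr}\Gamma_{jr}^{-1}$. By (7), $\Phi(\xi')=\Phi(\xi)$. Lemma D.1(b) shows that $\xi'$ is a limit of generic points with the same image. The vanishing of the $2\times2$ minors of $\Lambda$ is a closed condition, so in Steps 2 and 3 we may assume that $\xi'$ is generic. No sign constraints are used in those steps.

Put $C_r=\operatorname{diag}(Q_{1r},\dots,Q_{N_zr})\,C(\theta_r)$, and define $C'_r$ likewise. The component of $\Phi$ in cell $(k,r)$ is
$$\phi_{kr}=C_ra_k/D_{kr}=C'_ra'_k/D'_{kr}.$$
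Modulo $\phi_{kr}$, its differential at $\xi$ is $(\dot C_ra_k+C_r\dot a_k)/D_{kr}$, and similarly at $\xi'$.

*Step 2: moving one covariate level.* Fix $k$ and $v\in\mathbb R^K$. Consider the tangent vector at $\xi$ with $\dot a_k=v$ and all other entries zero. By Lemma D.1(a), some tangent vector at $\xi'$ has the same effect on $\Phi$. Let $(\dot C',\dot a')$ be the changes that it induces.

The effect is zero at every level other than $k$. Hence $(\dot C',\dot a')$ satisfies the primed version of (5) at $2K-1$ or more levels, and Lemma B.2 gives $\dot C'_r=\mu_rC'_r-C'_rH$. At level $k$ we then obtain
$$C'_r(\dot a'_k-Ha'_k)\equiv\Lambda_{kr}C_rv\pmod{\phi_{kr}}\qquad\text{for all }r.$$
Letting $v$ run through a basis produces a matrix $B_k$, independent of $r$, such that
$$w^TC'_rB_k=\Lambda_{kr}\,w^TC_r\qquad\text{whenever }w\perp\phi_{kr}.\tag{9}$$

*Step 3: comparing two levels.* Fix $k\neq l$, and define spaces of row vectors
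$$V_r=\{w^TC_r:w\perp\phi_{kr},\phi_{lr}\},\qquad V=\{\eta:\eta a_k=\eta a_l=0\}.$$
Define $V'_r$ and $V'$ likewise. Each $V_r$ is nonzero, because $C_r$ has rank at least three. A vector $z$ is annihilated by $V_r$ exactly when $C_rz\in\operatorname{span}(C_ra_k,C_ra_l)$. By Lemma B.1, any $N_0$ of the spaces $V_r$ therefore sum to $V$. The same holds with primes.

By (9), right multiplication by $B_k$ maps each $V'_r$ onto $V_r$, and so maps $V'$ onto $V$. Both spaces have dimension $K-2$, so this map is an isomorphism. Its inverse, followed by right multiplication by $B_l$, is a linear map $T:V\to V$. By (9), $T$ acts on $V_r$ as the scalar $\kappa_r=\Lambda_{lr}/\Lambda_{kr}$.

Call a set of sites dependent if the sum of its spaces $V_r$ is not direct. Any $N_0+1$ sites are dependent. The dimension of such a sum is determined by the rank of the linear system in Lemma B.1 for those sites. By genericity, dependence is therefore determined by the size of the set. Consequently any two sites lie in a common minimal dependent set $I$.

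On $I$ there is a relation $\sum_{r\in I}\eta_r=0$ with every $\eta_r\in V_r$ nonzero. Applying $T-\kappa_{r_0}$, for $r_0\in I$, gives a relation on $I\setminus\{r_0\}$. By minimality all its terms vanish, so $\kappa_r=\kappa_{r_0}$ on $I$. Thus $\Lambda_{lr}/\Lambda_{kr}$ does not depend on $r$, and $\Lambda$ has rank one.

*Step 4: change of basis.* Return to the original competitor. Since $\Lambda$ has rank one, we can rescale the vectors $a'_k$ and $\theta'_r$ so that $D'=D$, without changing $\pi'$. With $\Gamma_r=\operatorname{diag}_j(\Gamma_{jr})$, equation (7) becomes
$$C(\theta'_r)a'_k=\Gamma_rC(\theta_r)a_k.$$
The $a_k$ span $\mathbb R^K$. So do the rows of the matrices $C(\theta_r)$, because $N_r\ge h$. Stacking over $r$ and $k$ thus gives two factorizations, each of inner dimension $K$, of a matrix of rank $K$. Hence there is an invertible $H$ with
$$a'_k=Ha_k,\qquad C(\theta'_r)H=\Gamma_rC(\theta_r).$$
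Summing the rows for one arm gives $H^T\theta'_r=\theta_r$. The projections $P'_{js}=H^TP_{js}H^{-T}$ now satisfy (8). ∎

**Proof of Theorem 2.4.** Proposition C.1 applies. By (8) and the invertibility of $\Gamma_{jr}$, the vectors $P'_{js}\theta_r$ span $L_{jr}$ as $s$ varies. Since the $P'_{js}$ are complementary projections, each preserves every $L_{jr}$. By Lemma B.3(b), each is a linear combination of the $P_{js'}$. Being idempotent of rank $h$, it equals one of them.

Thus $P'_{js}=P_{j\sigma_j(s)}$ for a permutation $\sigma_j$. By (8), $\Gamma_{jr}$ is the corresponding permutation matrix at every site. The labeling rule in Assumption 2.2 makes $\sigma_j$ the identity. Equations (7) and (8) give $G'=G$ and $\pi'=\pi$.

Finally, a parameter of smaller rank is a competitor in which some coordinates of all the $a'_k$ are zero. Step 4 showed that the $a'_k$ span $\mathbb R^K$, so no such competitor exists. ∎

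Corollary 2.5 follows at once, because infection and illness are functions of the three-valued state.

**Proof of Theorem 2.6.** Take $(a,\theta)$ algebraically independent over $\mathbb Q(\beta)$, which excludes only a null set. By Theorem 2.4, every competitor has the same $\pi$.

Fix $j$. Regard $x_r=P_{j1}\theta_r$ and $y_r=P_{j0}\theta_r$ as vectors in $\mathbb R^h$, and let $A_s$ be the $N_a\times h$ matrix with rows $(P_{js}a_k)^T$. Form $B$ from $A_1$ by multiplying entry $(k,(u,i))$ by $\beta^u_{jk}$, and form $B'$ from $A_1$ using $\beta'$. Equating the probabilities of reported illness and multiplying by $D_{kr}$ gives
$$(\gamma_{jr}-\gamma'_{jr})(A_1x_r+A_0y_r)+\delta_{jr}Bx_r=\delta'_{jr}B'x_r.\tag{10}$$

The entries of $A_0$ are algebraically independent over the field generated by $A_1$ and $B$, and $N_a\ge3h$. So there is a matrix $J$ with $JA_0=I$ and $JA_1=JB=0$. Applying $J$ to (10) shows that $JB'x_r$ is a multiple of $y_r$ for every $r$. By Lemma B.3(a), $JB'=0$, and therefore $\gamma'_{jr}=\gamma_{jr}$.

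Since $\beta$ is positive, $B$ has full column rank. Let $B^+$ be a left inverse. Equation (10) now gives $B^+B'x_r=(\delta_{jr}/\delta'_{jr})x_r$. By Lemma B.3(a), this ratio is a constant $f_j$. The $x_r$ span $\mathbb R^h$, so $B'=f_jB$, and the risks in arm $j$ are identified up to $f_j$.

The condition at site 1 makes all $f_j$ equal. The common factor cancels from each vaccine efficacy, whose averaging weights are determined by $\pi$ and the observed law of $(A,R)$. ∎

**Proof of Corollary 2.7.** Part (a) follows by exchanging $a$ and $\theta$. For two arms, binary states and rank one, this symmetry is the duality between points and cameras of Carlsson & Weinshall (1998).

For (b), we have $N_0+1=h+1$, so Proposition C.1 applies with the roles exchanged. The matrices $\Gamma_j$ now depend only on the arm, and
$$P'_{js}a_k=\big(\Gamma_j(s,0)P_{j0}+\Gamma_j(s,1)P_{j1}\big)a_k.$$
If both coefficients were nonzero, the operator on the right would be invertible. The right sides would then span at least $h+1$ dimensions, although $P'_{js}$ has rank $h$. So each row of $\Gamma_j$ has one nonzero entry.

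As $\Gamma_j$ is invertible with unit column sums, it is a permutation matrix, and the labeling rule makes it the identity. The projections $P'_{js}$ and $P_{js}$ then have the same range. Complementary projections are determined by their ranges, so $\pi'=\pi$.

Lastly, the probability of reported illness is $\sum_u\pi_u(k,r)(\gamma+\delta u_j\beta^u_{jk})$. For fixed $k$ the vectors $\pi_u(k,\cdot)$ are independent, since $N_r\ge K$. As in TCZ, the never-infected stratum gives $\gamma$ and the other strata give $\delta\beta^u_{jk}$. ∎

**Proof of Theorem 3.1.** Take any parameter that gives the observed distribution. Then $D_{kr}\mathbf q_{kr}=C_ra_k$ for $3\times4$ matrices $C_r$. Under (i), the vectors $\mathbf q_{kr}$ at each site span $\mathbb R^3$, since otherwise a solution space in (i) would have dimension at least three. So every $C_r$ has rank three.

The six rows of $C_1$ and $C_r$ satisfy two independent relations $w_i^TC_1=v_i^TC_r$, for $i=1,2$. Full row rank makes each of the pairs $(w_1,w_2)$ and $(v_1,v_2)$ independent. The matrix $F=w_1v_2^T-w_2v_1^T$ thus has rank two and left null vector $w_2\times w_1$. It satisfies
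$$D_{kr}F\mathbf q_{kr}=D_{k1}(w_2\times w_1)\times\mathbf q_{k1}.$$
Hence $F$ is a multiple of $F_r$, and $d_{kr}$ equals $D_{kr}/D_{k1}$ up to a nonzero factor depending only on $r$.

After rescaling $a_k$ and $\theta_r$, we have $d_r=\mathbf A\theta_r$ and $W_{jr}=\mathbf AL_{jr}$, where $\mathbf A$ has rows $a_k^T$. By (ii), $\mathbf A$ is an isomorphism onto $W$. The maps $E_{js}=\mathbf AP_{js}\mathbf A^{-1}$ preserve every $W_{jr}$, so they span the space in (ii) and are its only idempotents of rank two. This gives (4).

Now let $(a,\theta)$ be generic. The kernel of $C_r$ is spanned by $((-1)^{u_1+u_2}/\theta_{r,u})_u$, so different sites have different kernels. In suitable coordinates,
$$C_1x=(x_1,x_2,x_3),\qquad C_rx=(x_1,x_2,x_4).$$
The nine products of these entries span an eight-dimensional space of quadratic forms, with the single relation $x_1x_2=x_2x_1$. No nonzero form in this space vanishes at eight generic points. So $F_r$ is unique up to scale, and $F_r\mathbf q_{kr}\ne0$ because $(x_1,x_2)\ne0$ at $a_k$. This proves (i). Lemma B.3(b) gives (ii). ∎

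**Proof of Proposition 3.2.** The construction is an infinitesimal form of Poncelet's theorem for two quadric surfaces (Griffiths & Harris 1977). We verify it directly.

For arm $j$, index the two coordinates of each $P_{js}\theta_r$ by the state under the other arm. Three generic pairs of points determine a projective map of the line. So there is an invertible matrix
$$T_j=\begin{pmatrix}e_j&b_j\\c_j&f_j\end{pmatrix}$$
that sends $P_{j0}\theta_r$ to a multiple of $P_{j1}\theta_r$ for $r=1,2,3$. Genericity gives $c_j\ne0$. In the coordinate order $00,01,10,11$, put
$$X=\begin{pmatrix}0&-b_1f_2&-b_2f_1&b_1b_2\\ c_1e_2&0&b_2c_1&-b_2e_1\\ c_2e_1&b_1c_2&0&-b_1e_2\\ c_1c_2&c_2f_1&c_1f_2&0\end{pmatrix}.$$
For $\{j,l\}=\{1,2\}$, inspection shows that the block $P_{j1}XP_{j0}$ is $c_lT_j$ and the block $P_{j0}XP_{j1}$ is $-b_l\operatorname{adj}(T_j)$.

Take $\dot a_k=X^Ta_k$ and $\dot\theta_r=-X\theta_r$. Then $\dot D_{kr}=0$, and
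$$\dot p_{j1}(k,r)=\frac{a_k^T(P_{j0}XP_{j1}-P_{j1}XP_{j0})\theta_r}{D_{kr}}.$$
This is a linear combination of $p_{j0}(k,r)$ and $p_{j1}(k,r)$ with coefficients independent of $k$, and the second coefficient is nonzero. Thus $\dot p_j=M_{jr}p_j$ for a nonzero matrix $M_{jr}$ with zero column sums. Since $N_a\ge2$, the change $\dot p_j$ is not identically zero. Choosing $\dot G_{jr}=-G_{jr}M_{jr}$ makes the derivative of every observed probability vanish.

The kernel of the Jacobian is defined by $\dot p_j=-G_{jr}^{-1}\dot G_{jr}p_j$, so its dimension does not depend on $G$. The Jacobian therefore has maximal, and hence locally constant, rank at our parameter. By the constant rank theorem, our tangent vector is the velocity of a curve of parameters with the same observed distribution. The true attack rates vary along this curve. ∎

## Appendix D: A supporting lemma from other work

The following is a version of the principle used by Connelly (2005). We include a proof of the form that we need.

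**Lemma D.1.** *Let $\Phi$ be a vector of rational functions on $\mathbb R^n$ with rational coefficients. Suppose that $\xi$ is generic, that the denominators of $\Phi$ are nonzero at $\xi'$, and that $\Phi(\xi')=\Phi(\xi)$. Then:*

*(a) The Jacobians $d\Phi(\xi)$ and $d\Phi(\xi')$ have the same column space.*

*(b) The point $\xi'$ is a limit of generic points $\xi''$ with $\Phi(\xi'')=\Phi(\xi)$.*

*Proof.* In characteristic zero, the derivation $\partial/\partial\xi_i$ of $\mathbb Q(\xi)$ extends to a derivation $\partial$ of $\mathbb Q(\xi,\xi')$. Applying it to $\Phi(\xi)=\Phi(\xi')$ shows that column $i$ of $d\Phi(\xi)$ equals $d\Phi(\xi')\,\partial\xi'$. This gives one inclusion. The rank $m$ at $\xi$ is maximal, so equality holds.

For (b), choose $m$ components of $\Phi$ and $n-m$ coordinates that together form a chart on a box around $\xi'$. The rank is $m$ throughout this box, so $\Phi$ depends only on the first $m$ chart coordinates.

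The chosen components have independent differentials, and are therefore algebraically independent functions. Their values at the generic point $\xi$ are then algebraically independent numbers. Hold these values fixed, and move the other $n-m$ coordinates arbitrarily slightly so that they become algebraically independent over $\mathbb Q(\xi)$. The resulting point $\xi''$ has the same image. The field $\mathbb Q(\xi'')$ contains $n$ algebraically independent numbers, so $\xi''$ is generic. ∎
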